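# A quadratic sampling law for fixed-order $H_\infty$-control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number $N$ of frequencies in sampled $H_\infty$-synthesis must grow with the controller order $k$. The synthesis problem is assumed regular, and closed-loop stability is imposed exactly. The plant may be multivariable and infinite dimensional, provided its coprime factors are continuous up to infinity and holomorphic across some frequency interval. For every tolerance smaller than the gap between the causal and the non-causal optimum, $N\asymp k^2$ frequencies are necessary and sufficient to capture the optimal value over all controllers of order $k$. On a fixed grid of that size, every stabilizing controller with a given bound on its sampled cost achieves that cost at all frequencies, within the tolerance, after an explicit correction. On arbitrary grids with $N=o(k^2)$, stabilizing controllers asymptotically achieve non-causal performance. For rational single-loop plants and equispaced grids we find the exact limit as $k^2/2N\to\tau$. It is an $H_\infty$-problem with preview.

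## Introduction

Let $P(s)$ be a possibly infinite-dimensional plant with closed-loop performance channel $T(K)$. Let $\mathscr K_k$ be the set of its stabilizing controllers of order at most $k$. Frequency-based synthesis, as developed by Apkarian and Noll [1], replaces the program

$$\gamma_k=\inf_{K\in\mathscr K_k}J(K),\qquad J(K)=\|T(K)\|_\infty, \tag{1}$$

by its restriction to a grid $\Omega$ of $N$ frequencies,

$$\gamma_k(\Omega)=\inf_{K\in\mathscr K_k}J_\Omega(K),\qquad J_\Omega(K)=\max_{\Omega}\|T(K)\|. \tag{2}$$

The certificate in [1] is checked after optimization, for the controller that was found. If it fails, the grid is refined and the optimization restarted. This leaves three questions open.

(a) Can a grid be fixed in advance which works for all controllers of order $k$?

(b) How many nodes are needed, even if the grid is tailored to the plant?

(c) What does (2) compute when the grid is too coarse?

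Derivative bounds do not answer (a). Closed-loop poles may come arbitrarily close to the imaginary axis, so a controller can hide arbitrarily high resonances between the nodes. What matters is whether hidden resonances can buy performance at the other frequencies. Theorem 1 shows that they cannot when $N\ge Ck^2$ nodes are evenly spread. The substitution $s\mapsto(s+\eta)/(1+\eta s)$ in the controller then removes them at a small cost.

For (b), a parameter count suggests $N\asymp k$. Theorem 2 shows that this is far too small. On *any* grid of $N$ nodes, a stabilizing controller of order $O(\sqrt N)$ imitates the best non-causal design. The sample complexity is therefore $\Theta(k^2)$ whenever causality costs more than the tolerance (Corollary 1). These results hold for regular multivariable problems under hypotheses (i)–(iii) of section 1. The constants depend on the plant and the tolerance.

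We answer (c) exactly for rational plants with one control and one measurement, on the grid $\omega_\nu=\tan\frac{(2\nu-1)\pi}{2N}$. If $k^2/2N\to\tau$, the Youla parameter behaves as though it could look $\tau$ time units ahead. It may also distribute this advantage over several frequencies according to a square-root rule, and it can gain nothing more (Theorem 3).

The closest earlier results are the posterior certificates of [1, 2, 3]. Gridding is also central to data-driven design [4], and [5] obtains robust certificates by enclosing the plant response between samples. Random sampling [6] bounds the measure of the set of violated frequencies, which does not itself bound the error in the optimal value. We know of no earlier matching bounds for that error in terms of the controller order.

Our methods have predecessors in approximation theory. Coppersmith and Rivlin [7] found the scale $k^2/N$ for polynomials bounded on an equispaced grid of an interval. Rakhmanov [8] and Kuijlaars [9] analyze that problem through regions in which every node carries a zero, and our constructions borrow this mechanism. In control the poles are free, so that such a region can be placed wherever the grid is sparse. Section 5 also uses ideas on polynomials of small norm with prescribed zeros, due to Halász and to Lachance, Saff and Varga; see [10, 11].

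Section 1 states the hypotheses. Sections 2 and 3 treat (a), section 4 treats (b), and sections 5 and 6 treat (c).

## Notation

All transfer functions are written in the variable $z=(1-s)/(1+s)$. The right half-plane becomes the unit disk $\mathbb D$, the frequency axis becomes the circle $\mathbb T$, and $s=\infty$ becomes $z=-1$. A rational function is *stable* if it has no pole in $\overline{\mathbb D}$. The algebra $\mathscr A$ consists of the functions holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$ with real Taylor coefficients. The norm of a matrix is its largest singular value.

Arc length is normalized by $|\mathbb T|=1$. Densities, and integrals with no measure indicated, refer to it. A *grid* is a finite non-empty set $\Omega\subset\mathbb T$ invariant under conjugation, so that $\omega$ and $-\omega$ are both counted. The length of its largest gap is $h(\Omega)$. The letter $C$ denotes constants independent of the controller, its order, and the grid.

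## 1. Plants and controllers

The plant has $p$ controls $u$ and $m$ measurements $y$, and $G$ is its block $u\to y$. Controllers $u=Ky$ are proper and real rational, and their order is the McMillan degree. Stability means that the closed-loop transfer functions belong to $\mathbf H^\infty$. For exponentially stabilizable and detectable well-posed realizations this is exponential stability [1, Lemma 1]. We use the following hypotheses.

(i) There is a Youla parametrization over $\mathscr A$. That is, there are matrices $W,T_1,T_2,T_3$ over $\mathscr A$, with $W$ invertible over $\mathscr A$, which have the following property. Write $K=UV^{-1}$ with stable real rational $U,V$, and put

$$Z=\begin{bmatrix}V\\U\end{bmatrix},\qquad \begin{bmatrix}\chi\\ \psi\end{bmatrix}=WZ,\qquad Q=\psi\chi^{-1}. \tag{3}$$

Then $K$ is stabilizing if $\det\chi$ has no zero in $\overline{\mathbb D}$, and conversely when $U,V$ are coprime. In that case

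$$T(K)(z)=\Phi(z,Q(z)),\qquad \Phi(z,Q):=T_1(z)+T_2(z)QT_3(z).$$

(ii) The problem is regular: $T_2(z)$ is injective and $T_3(z)$ is surjective for every $z\in\mathbb T$.

(iii) $W$ extends holomorphically across some arc of $\mathbb T$.

**Remark 1.** Suppose $P=P_u+P_s$, where $P_s$ has entries in $\mathscr A$, and $P_u$ is finite dimensional, stabilizable from $u$ and detectable from $y$. If $W_u$ comes from a doubly coprime factorization of $G_u$ [12], then (i) holds with $W=W_u\left[\begin{smallmatrix}I&-G_s\\0&I\end{smallmatrix}\right]$. Hypothesis (iii) holds as well if $G$ is meromorphic on a half-plane $\operatorname{Re}s>-\alpha$ with $\alpha>0$. This includes the heat equation of [1, Example 2], the crystallizer of [1], and strictly proper dead-time processes. Plants with no limit at infinity are not covered.

Approximating the first block column of $W^{-1}$ by polynomials produces a stabilizing controller. Let $k_0$ be the least $k\ge1$ with $\mathscr K_k\ne\emptyset$. The causal and the non-causal optimum are

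$$\gamma_\infty=\lim_{k\to\infty}\gamma_k,\qquad \gamma_{\rm nc}=\max_{z\in\mathbb T}\ \min_{Q\in\mathbb C^{p\times m}}\|\Phi(z,Q)\|.$$

By (ii) there is a constant $\kappa$ such that

$$\|Q\|\le\kappa\,(1+\|\Phi(z,Q)\|)\qquad(z\in\mathbb T). \tag{4}$$

The inner minimum is therefore attained and continuous in $z$. Clearly $\gamma_{\rm nc}\le\gamma_\infty$.

**Lemma 1.** *For $r,\varepsilon>0$ there is $\delta>0$ with the following property. Suppose constant matrices satisfy $\left[\begin{smallmatrix}\chi'\\ \psi'\end{smallmatrix}\right]=(I+\Delta)\left[\begin{smallmatrix}\chi\\ \psi\end{smallmatrix}\right]$, where $\|\Delta\|\le\delta$, $\chi$ is invertible, and $\|\psi\chi^{-1}\|\le r$. Then*

$$|\det\chi'/\det\chi-1|\le\tfrac12,\qquad \|\psi'\chi'^{-1}-\psi\chi^{-1}\|\le\varepsilon .$$

*Proof.* The matrices $\chi'\chi^{-1}$ and $\psi'\chi^{-1}$ are within $(1+r)\delta$ of $I$ and $\psi\chi^{-1}$, respectively. $\square$

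## 2. Hidden resonances and phase variation

The next lemma will be applied to $-\log\det\chi$. It says that a stable loop cannot concentrate much logarithmic gain on a small set unless its phase takes many values outside that set. Testing with functions of positive real part is the device used in the classical proof of Kolmogorov's weak-type inequality [13].

**Lemma 2.** *For $a,\varepsilon>0$ there is $c>0$ with the following property. Let $F\in\mathscr A$ have $\operatorname{Re}F\ge0$, and let $\mathbb T=A\cup E$ be a measurable partition. Suppose that $\operatorname{Re}F\le a$ on $A$, and that $\operatorname{Im}F(A)$ is covered by $n\ge1$ intervals of length one. If $n|E|\le c$, then $\int_E\operatorname{Re}F\le\varepsilon$.*

*Proof.* 1) Replacing $F,a$ by $F+1,a+1$, we may assume $\operatorname{Re}F\ge1$. Put $b=F(0)\ge1$ and $\beta=\int_E\operatorname{Re}F$. Then

$$b=\beta+\int_A\operatorname{Re}F\le\beta+a .$$

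We take $c\le\frac12$, so that $|A|\ge\frac12$. The constants below depend only on $a$.

Let $\lambda$ be the midpoint of one of the intervals, and let $A_\lambda=\{z\in A:|\operatorname{Im}F-\lambda|\le\frac12\}$. The real part of $1/(F-j\lambda)$ is positive on $\mathbb T$ and at least $1/(a^2+1)$ on $A_\lambda$. By the mean value property,

$$|A_\lambda|\le \frac{Cb}{b^2+\lambda^2}.$$

Summing over the intervals gives $\frac12\le Cn/b$. Moreover $|F|^2\le C(b^2+\lambda^2)$ on $A_\lambda$. Hence

$$b^2+\int_A|F|^2\le Cnb. \tag{5}$$

2) For $\Lambda>0$ let $H=\Lambda F/(\Lambda+F)$. Then $|H|\le\Lambda$ and $|H-F|\le|F|^2/\Lambda$, so

$$b-\frac{b^2}{\Lambda}\le H(0)=\int\operatorname{Re}H\le\int_A\operatorname{Re}F+\frac1\Lambda\int_A|F|^2+\Lambda|E| .$$

With $\Lambda=Ln$, this and (5) give $\beta\le Ln|E|+C(a+\beta)/L$. For $L\ge2C$ we obtain $\beta\le2Lc+2Ca/L$. Choose first $L$ large and then $c$ small. $\square$

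## 3. Sampling with a prior certificate

For $0<t<1$ put $K_t(z)=K(tz)$. In the variable $s$ this is

$$K\Big(\frac{s+\eta}{1+\eta s}\Big),\qquad \eta=\frac{1-t}{1+t}.$$

The controller $K_t$ has the same order as $K$. It is proper unless $z=-t$ is a pole of $K$.

**Theorem 1.** *Assume* (i) *and* (ii), *and let $\bar\gamma,\vartheta>0$. There are $\rho\in(0,1)$ and $c>0$, depending only on the plant, $\bar\gamma$ and $\vartheta$, with the following property. Let $k\ge1$, let $\Omega$ be a grid with $k^2h(\Omega)\le c$, and let $K\in\mathscr K_k$ satisfy $J_\Omega(K)\le\bar\gamma$. Then*

$$K_t\in\mathscr K_k\qquad\text{and}\qquad J(K_t)\le J_\Omega(K)+\vartheta \tag{6}$$

*for every $t\in[\rho,\frac{1+\rho}2]$ such that $-t$ is not a pole of $K$.*

*Proof.* Put $\varepsilon=\vartheta/4$, $r=\kappa(1+\bar\gamma)$, $\gamma=J_\Omega(K)$ and $T=T(K)$. In (3) we use a normalized coprime factorization [12]. Then $Z$ has degree at most $k$, and $Z^*Z=I$ on $\mathbb T$.

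1) *Choice of $\rho$.* We have

$$W(z)Z(tz)=W(z)W(tz)^{-1}\begin{bmatrix}\chi(tz)\\ \psi(tz)\end{bmatrix}.$$

As $t\to1$, $W(z)W(tz)^{-1}\to I$ and $T_i(tz)\to T_i(z)$, uniformly on $\overline{\mathbb D}$. Lemma 1 therefore provides $\rho$, depending only on the plant, $r$ and $\varepsilon$, such that the following holds for $t\ge\rho$. If $K_t$ is proper and $\|Q(z)\|\le r+3$ for $|z|\le t$, then $K_t$ is stabilizing and $\|T(K_t)(z)-T(tz)\|\le\varepsilon$ on $\overline{\mathbb D}$. It remains to prove that, for small $c$,

$$\|Q(z)\|\le r+3,\qquad\|T(z)\|\le\gamma+3\varepsilon\qquad\text{for }|z|\le\tfrac{1+\rho}2 . \tag{7}$$

2) *A rational comparison loop.* Approximate $W,T_i$ uniformly by polynomial matrices $\hat W,\hat T_i$. Define $\hat\chi,\hat\psi,\hat Q,\hat T$ from these and the same $Z$. This comparison loop need not be stable. Put $f=\det\chi$, $\hat f=\det\hat\chi$, and

$$A=\{z\in\mathbb T:\ \hat f\ne0,\ \|\hat Q\|<r+1,\ \|\hat T\|<\gamma+\varepsilon\},\qquad E=\mathbb T\setminus A .$$

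By (4), $\|Q\|\le r$ on $\Omega$. Apply Lemma 1 on $\Omega$ with $I+\Delta=\hat WW^{-1}$, and on $A$ with $I+\Delta=W\hat W^{-1}$. For a sufficiently close approximation this gives $\Omega\subset A$ and

$$\|Q\|\le r+2,\qquad\|T\|\le\gamma+2\varepsilon,\qquad|f/\hat f-1|\le\tfrac12\qquad\text{on }A. \tag{8}$$

The accuracy required depends only on the plant, $r$ and $\varepsilon$. Hence $\hat f$ and the entries of $\hat Q,\hat T$ have degree at most $Ck$.

The two norm inequalities defining $A$ say that the leading principal minors of $(r+1)^2I-\hat Q^*\hat Q$ and $(\gamma+\varepsilon)^2I-\hat T^*\hat T$ are positive. On $\mathbb T$ these minors are rational functions of degree at most $Ck$. So $A$ and $E$ have at most $Ck$ components. Each component of $E$ lies in a gap of $\Omega$, and therefore

$$|E|\le Ck\,h(\Omega). \tag{9}$$

3) *The gain hidden in $E$.* Since $K$ stabilizes the true plant, $f$ has no zero in $\overline{\mathbb D}$. Thus

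$$F=\log\frac{\|W\|_\infty^m}{|f(0)|}-\log\frac f{f(0)}$$

belongs to $\mathscr A$. From $\|\chi\|,\|\psi\|\le\|W\|_\infty$ and $\|\chi^{-1}\|\le\|\chi\|^{m-1}/|f|$ we get

$$\operatorname{Re}F\ge0,\qquad\|Q\|\le e^{\operatorname{Re}F}. \tag{10}$$

On $\mathbb T$ we have $\|\chi^{-1}\|=\|Z\chi^{-1}\|\le\|W^{-1}\|_\infty(1+\|Q\|)$. By (8), this gives $\operatorname{Re}F\le C$ on $A$.

Each zero or pole of $\hat f$ contributes at most $2\pi$ to the total variation of $\arg\hat f$ along the components of $A$. That variation is therefore at most $Ck$. On each component, by (8), $-\operatorname{Im}F$ differs from a continuous branch of $\arg\hat f$ by a constant and an error of at most $\pi/6$. As there are at most $Ck$ components, $\operatorname{Im}F(A)$ is covered by $n\le Ck$ unit intervals.

By (9), $n|E|\le Ck^2h(\Omega)\le Cc$. Lemma 2 shows that $\int_E(1+\operatorname{Re}F)$ tends to zero with $c$, uniformly in $k$, $K$ and $\Omega$.

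4) *Conclusion.* By (8) and (10), both functions

$$\log\frac{\|Q\|}{r+2},\qquad\log\frac{\|T\|}{\gamma+2\varepsilon}$$

are at most $0$ on $A$ and at most $C+\operatorname{Re}F$ on $E$. They are subharmonic in $\mathbb D$. For $|z|\le\frac{1+\rho}2$, the Poisson inequality bounds them by $\frac4{1-\rho}\int_E(C+\operatorname{Re}F)$. This proves (7) for small $c$. $\square$

**Remark 2.** The controller $K$ need not be optimal, or even stationary. One may fix an equispaced grid with $N\ge k^2/c$, run any method which maintains stability, such as [1, Algorithm 2], and return $K_t$. No restart is needed. The correction preserves sparsity patterns and open-loop stability of $K$, so (6) also applies within those structures.

**Remark 3.** Theorems 1 and 2 use only that $\Phi(z,\cdot)$ is affine, has coefficients in $\mathscr A$, and satisfies (4). They therefore cover maxima of several channels. In particular, (4) holds automatically if a multiple of the closed-loop matrix [1, (5)] is included as a stability barrier.

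## 4. Coarse grids and loss of causality

We first construct a stable filter which, on a given grid, looks like the unstable function $1/z$. For $\zeta\in\mathbb T$, let $D_\sigma(\zeta)$ be the union of the open disks of radius $\sigma$ about $\zeta$ and $\bar\zeta$.

**Lemma 3.** *Let $I$ be a non-degenerate closed arc in the open upper half of $\mathbb T$, and let $\varepsilon>0$ and $0<\sigma\le\frac14$. There is $C$ such that, for every grid $\Omega$ with $N$ nodes, one can find $\zeta\in I$ and a stable real rational function $Y$ with*

$$\deg Y\le C\sqrt N,\qquad|Y-z^{-1}|\le\varepsilon\ \text{ on }\Omega,\qquad|Y|\le C\ \text{ on }\mathbb C\setminus D_\sigma(\zeta).$$

*Proof.* 1) Put $n=\lceil\sqrt N\rceil$ and $b=\pi|I|/4<1$. Divide $I$ into $n$ equal arcs. The interior of one of them contains at most $n$ nodes. Choose $\zeta\notin\Omega$ in its middle half, and put

$$x(z)=\frac{jb}n\,\frac{\zeta+z}{\zeta-z}.$$

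For $z=\zeta e^{j\theta}$ we have $x=-\frac bn\cot\frac\theta2$, so $|x|\le1$ when $2b/n\le|\theta|\le\pi$. Hence at most $n$ of the values $x_\nu$ taken by $x$ on $\Omega$ satisfy $|x_\nu|>1$.

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$. Fix an integer $\ell\ge1$ with $4/\cosh^2(\ell b)\le\varepsilon$, and put

$$q(z)=\mathrm{Ch}_{2\ell n}(x)\prod_{|x_\nu|>1}\Big(1-\frac{x^2}{x_\nu^2}\Big).$$

Then $|q|\le1$ on $\Omega$. Since $x(0)=jb/n$,

$$|q(0)|\ge\cosh\big(2\ell n\operatorname{arsinh}(b/n)\big)\ge\cosh(\ell b).$$

For $|z-\zeta|\ge\sigma/2$ we have $|x|\le C/n$. The bound $|\mathrm{Ch}_d(x)|\le e^{d|x|}$ then gives $|q|\le\exp(2\ell n|x|+n|x|^2)\le C$.

2) The only pole of $q$ is $\zeta$, which is not a node. Choose $t<1$ so close to $1$ that $|q(tz)|\le2$ on $\Omega$ and $t\sigma-(1-t)\ge\sigma/2$. The function

$$R(z)=q(tz)\,\overline{q(t\bar z)}\,/\,|q(0)|^2$$

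is real rational and stable, of degree at most $4(\ell+1)n$. It satisfies $R(0)=1$, $|R|\le\varepsilon$ on $\Omega$, and $|R|\le C$ outside $D_\sigma(\zeta)$. Take $Y=(1-R)/z$. The bound on $Y$ for $|z|\le\frac12$ follows from the maximum principle. $\square$

When the plant is irrational, a rational Youla parameter does not in general give a rational controller. Moreover, the loops built from $Y$ can have very small stability margins. Part 2) of the next proof deals with both difficulties.

**Theorem 2.** *Assume* (i)–(iii). *Let $Q_0:\mathbb T\to\mathbb C^{p\times m}$ be continuous with $Q_0(\bar z)=\overline{Q_0(z)}$, and let $\varepsilon>0$. There is $C$ such that, for every grid $\Omega$ with $N$ nodes, some stabilizing controller of order at most $C\sqrt N$ has a Youla parameter with $\|Q-Q_0\|\le\varepsilon$ on $\Omega$.*

*In particular, for every $\vartheta>0$ there is $C$ such that*

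$$\gamma_k(\Omega)\le\gamma_{\rm nc}+\vartheta\qquad\text{whenever }k\ge C\sqrt N. \tag{11}$$

*Proof.* 1) By (iii) and symmetry, we can choose $I$ and $\sigma$ so that $W^{-1}$ is holomorphic and bounded on the $4\sigma$-neighborhoods of $I$ and $\bar I$, and so that these neighborhoods are disjoint. Approximate $Q_0$ within $\varepsilon/3$ by $\sum_{|l|\le d}B_lz^l$ with real matrices $B_l$. Take $Y$ from Lemma 3 with a sufficiently small fixed tolerance. Then

$$Q_1=\sum_{l=0}^dB_lz^l+\sum_{l=1}^dB_{-l}Y^l$$

is stable, and $\|Q_1-Q_0\|\le2\varepsilon/3$ on $\Omega$.

2) Put $Z_1=W^{-1}\left[\begin{smallmatrix}I\\Q_1\end{smallmatrix}\right]$. Let $Z_2$ be the sum of the principal parts of $Z_1$ at the poles of $Y$, all of which lie in $D_\sigma(\zeta)\setminus\overline{\mathbb D}$. Then $Z_2$ is real rational and stable, of degree at most $C\sqrt N$.

We claim that, as $\Omega$ varies, the remainders $Z_3=Z_1-Z_2$ form a bounded equicontinuous family on $\overline{\mathbb D}$. Outside $\overline{D_\sigma(\zeta)}$, the function $Z_2$ is a Cauchy integral of $Z_1$ over $\partial D_\sigma(\zeta)$, where $\|Z_1\|\le C$. Thus $Z_2$, $Q_1$ and their derivatives are bounded by $C$ on $\{|z|\le2\}\setminus D_{2\sigma}(\zeta)$. Since $W^{-1}$ is uniformly continuous, the claim holds on $\overline{\mathbb D}\setminus D_{2\sigma}(\zeta)$.

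In $D_{4\sigma}(\zeta)$ the function $Z_3$ is holomorphic, and it is bounded by $C$ on $D_{4\sigma}(\zeta)\setminus D_{2\sigma}(\zeta)$. The maximum principle and Cauchy's estimate bound $Z_3$ and $Z_3'$ on $D_{3\sigma}(\zeta)$. This proves the claim.

3) Given $\delta>0$, a Fejér mean $Z_4$ of $Z_3$, of a degree independent of $\Omega$, therefore satisfies $\|Z_4-Z_3\|_\infty\le\delta$. Write $Z_2+Z_4=\left[\begin{smallmatrix}V\\U\end{smallmatrix}\right]$. Adding an arbitrarily small multiple of $I$ to $V$ makes $V(-1)$ invertible. Then $K=UV^{-1}$ is proper, of order at most $C\sqrt N$, and

$$\|\chi-I\|_\infty+\|\psi-Q_1\|_\infty\le C\delta,$$

with the last constant independent of $\delta$. For a small fixed $\delta$, the matrix $\chi$ is invertible on $\overline{\mathbb D}$, so $K$ is stabilizing. As $\|Q_1\|\le\|Q_0\|_\infty+\varepsilon$ on $\Omega$, we also get $\|\psi\chi^{-1}-Q_1\|\le\varepsilon/3$ there.

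4) The function $\|\Phi(z,\cdot)\|$ is convex. Gluing pointwise minimizers by a partition of unity gives a continuous $Q_0$ with $\|\Phi(z,Q_0(z))\|\le\gamma_{\rm nc}+\vartheta/2$ on $\mathbb T$. Averaging it with $\overline{Q_0(\bar z)}$ makes it symmetric. The first assertion now yields (11). $\square$

Let $N(k,\vartheta)$ be the least number of nodes in a grid with $\gamma_k-\gamma_k(\Omega)\le\vartheta$.

**Corollary 1.** *Assume* (i)–(iii). *If $0<\vartheta<\gamma_\infty-\gamma_{\rm nc}$, there are constants $c_1,c_2>0$ such that*

$$c_1k^2\le N(k,\vartheta)\le c_2k^2\qquad(k\ge k_0).$$

*The upper bound is achieved by equispaced grids. If $\vartheta>\gamma_\infty-\gamma_{\rm nc}$, then $N(k,\vartheta)\le2$ for all large $k$.*

*Proof.* For the upper bound, apply Theorem 1 with $\bar\gamma=\gamma_{k_0}+1$ to a minimizing sequence of (2). For the lower bound, apply (11) with a tolerance smaller than $\gamma_\infty-\gamma_{\rm nc}-\vartheta$. For the last assertion take $\Omega=\{z,\bar z\}$, where $z$ attains the maximum defining $\gamma_{\rm nc}$. $\square$

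**Remark 4.** The lower bound applies to adaptive grids as well. Let $\vartheta<\gamma_\infty-\gamma_{\rm nc}$. A global minimizer of (2) cannot pass the posterior test $J\le J_\Omega+\vartheta$ before the grid has $c_1k^2$ nodes. This is consistent with the local certificates in [1], since a local method may never meet the controllers of Theorem 2. The lower bound concerns the full class $\mathscr K_k$. We do not claim it for subclasses with damping constraints.

## 5. A sharp discrete maximum principle

From now on $N$ is even and $\Omega_N=\{z:z^N=-1\}$. This is the tangent grid of the introduction. We let $k,N\to\infty$ with

$$k^2/2N\to\tau\in(0,\infty). \tag{12}$$

Let $\mathscr M_\tau$ be the set of positive atomic measures $\mu=\sum_i\tau_i\delta_{\zeta_i}$ on $\mathbb T$, including $\mu=0$, which are invariant under conjugation and satisfy

$$\sum_i\sqrt{\tau_i}\le\sqrt\tau .$$

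The singular inner function of $\mu$ is

$$\Theta_\mu(z)=\exp\Big(-\int\frac{\xi+z}{\xi-z}\,d\mu(\xi)\Big).$$

For $\mu=\tau\delta_{-1}$ it is the delay $e^{-\tau s}$.

For a measure $\nu$ on $\mathbb T$, put $L_\nu(z)=\int\log|z-\xi|\,d\nu(\xi)$ for $z\in\mathbb T$. This potential has mean zero, and it vanishes when $\nu$ is arc length. The next two lemmas are standard in kind. The first describes an equilibrium measure in the field of a point charge, and the second discretizes a potential; compare [10, 14].

**Lemma 4.** *For real numbers $0<n\le M/2$, put $\alpha=n/M$ and $\theta_0=2\arcsin\alpha$. There is a symmetric positive measure $\nu_{n,M}$ of mass $M-n$, whose density is less than $M$ and vanishes on the arc $|\theta|\le\theta_0$, such that*

$$n\log|z-1|+L_{\nu_{n,M}}=\ell-v_{n,M}\quad\text{on }\mathbb T. \tag{13}$$

*Here $v_{n,M}\ge0$ vanishes outside that arc, and*

$$\ell=\int v_{n,M}=\frac{n^2}{2M}\,\big(1+O(\alpha^2)\big).$$

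*Proof.* The map $4z/(1-z)^2$ sends $\mathbb D$ onto $\mathbb C\setminus(-\infty,-1]$ and preserves the sign of the imaginary part. Hence

$$g(z)=\big(1+4\alpha^2z/(1-z)^2\big)^{1/2}$$

has positive real part, and $g(0)=1$. The Herglotz measure $\lambda$ of $Mg$ has mass $M$. It consists of the atom $n\delta_1$ and a part $\nu_{n,M}$ with density $M\big(1-\alpha^2/\sin^2\frac\theta2\big)_+^{1/2}$.

The function $H(z)=\int\log(1-z/\xi)\,d\lambda(\xi)$ satisfies $zH'=\frac M2(1-g)$, and $\operatorname{Re}H=L_\lambda$ on $\mathbb T$. Therefore $\partial_\theta L_\lambda=\frac M2\operatorname{Im}g$. This is positive for $0<\theta<\theta_0$ and zero for $\theta_0<\theta\le\pi$. So (13) holds with

$$\ell=H(-1)=\frac M2\int_0^1\Big(1-\sqrt{1-\tfrac{4\alpha^2t}{(1+t)^2}}\Big)\frac{dt}t=\frac{M\alpha^2}2\big(1+O(\alpha^2)\big).$$

Integrating (13) gives $\ell=\int v_{n,M}$. $\square$

**Lemma 5.** *Let $\nu$ be a positive measure on $\mathbb T$ with integer mass and density at most $N$. Let $\xi_i$ be the points at which its mass, counted counterclockwise from $1$, reaches $\frac12,\frac32,\dots$. Put*

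$$w(z)=\prod_i(z-\xi_i),\qquad D(z)=\sum_i\log^+\frac1{N|z-\xi_i|}.$$

*Then $\log|w|=L_\nu-D+O(\log N)$ uniformly on $\mathbb T$. The integral of $D$ over any arc of length $1/N$ is $O(1/N)$. The implied constants are absolute.*

*Proof.* Split the kernel as

$$\log|z-\xi|=\log\max\{|z-\xi|,1/N\}-\log^+\frac1{N|z-\xi|}.$$

The first term has total variation $2\log2N$ in $\xi$. The distribution functions of $\nu$ and $\sum\delta_{\xi_i}$ differ by at most $\frac12$, so its integrals against these two measures differ by $O(\log N)$. The second term has mean $O(1/N)$, so its $\nu$-integral is $O(1)$. Finally, the $\xi_i$ are separated by arcs of length at least $1/N$. Only boundedly many of them therefore contribute to $D$ on an arc of that length. $\square$

**Proposition 1.** *Assume* (12). *Let $R_N$ be stable real rational functions of degree at most $k$, with $|R_N|\le1$ on $\Omega_N$. Then $\limsup\int\log^+|R_N|\le\tau$, and every weak\* limit point of the measures with densities $\log^+|R_N|$ belongs to $\mathscr M_\tau$.*

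*Proof.* 1) Write $R_N=u/q$, where $\deg u\le k$ and $q=\prod_{i=1}^k(1-\bar a_iz)$ with $a_i\in\mathbb D$. Let $\lambda_N$ be the sum of the harmonic measures of the points $a_i$. It has mass $k$, and $\log|q|=L_{\lambda_N}$ on $\mathbb T$. It suffices to consider subsequences along which $\lambda_N/k$ converges to a probability measure $\lambda$.

Fix $\eta\in(0,1)$, a closed arc $I$, and an open arc $I'\supset I$. The case $I=I'=\mathbb T$ is allowed. Let $\lambda^{(1)}$ and $\lambda^{(2)}$ be the restrictions of $\lambda_N$ to $I'$ and to its complement, with masses $n_1$ and $n_2$. Put $M_1=(1-\eta)(N-1)$ and $M_2=\eta(N-1)$. Using convolution on $\mathbb T$, and omitting any term with $n_i=0$, define for large $N$

$$\nu=\sum_{i=1}^2\nu_{n_i,M_i}*\frac{\lambda^{(i)}}{n_i},\qquad v=\sum_{i=1}^2v_{n_i,M_i}*\frac{\lambda^{(i)}}{n_i}.$$

Then $\nu$ has mass $N-1-k$ and density at most $N$, and $v\ge0$. By (13), $\log|q|+L_\nu=\ell-v$ for a constant $\ell$.

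2) Take $w$ and $D$ from Lemma 5. The polynomial $X=e^{-\ell}uw$ has degree less than $N$, and

$$\log|X|=\log|R_N|-v-D+O(\log N).$$

Thus $|X|\le N^C$ on $\Omega_N$. Discrete Fourier inversion bounds each coefficient of $X$ by $N^C$, so $|X|\le N^{C+1}$ on $\mathbb T$. It follows that

$$\log|R_N|\le v+D+C\log N\quad\text{on }\mathbb T. \tag{14}$$

The trigonometric polynomial $|u|^2-|q|^2$ has degree at most $k$, so the set $\{|R_N|>1\}$ is covered by $k$ gaps of $\Omega_N$. Integrating (14) over its intersection with $I$ gives

$$\int_I\log^+|R_N|\le\int_Iv+O\Big(\frac{k\log N}N\Big).$$

The second summand of $v$ is supported within distance $O(k/\eta N)$ of $\mathbb T\setminus I'$, so it vanishes on $I$ for large $N$. The first has integral $(1+o(1))\,n_1^2/2M_1$. Let $N\to\infty$, then shrink $I'$ to $I$ and let $\eta\to0$. We obtain

$$\limsup\int_I\log^+|R_N|\le\tau\,\lambda(I)^2. \tag{15}$$

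The case $I=\mathbb T$ is the first assertion.

3) Let $\mu$ be a limit point. By (15), $\mu(I)\le\tau\lambda(I)^2$ for every arc whose endpoints carry no mass for $\mu$ or $\lambda$. Partition $\mathbb T$ into such arcs and let the mesh tend to zero. The union of the squares $I\times I$ then shrinks to the diagonal. Hence, for continuous $\varphi\ge0$,

$$\int\varphi\,d\mu\le\tau\sum_\zeta\varphi(\zeta)\,\lambda(\{\zeta\})^2 .$$

So $\mu$ is atomic, with $\sqrt{\mu(\{\zeta\})}\le\sqrt\tau\,\lambda(\{\zeta\})$. It is symmetric because the $R_N$ are real. Thus $\mu\in\mathscr M_\tau$. $\square$

In particular $\limsup|R_N(0)|\le e^\tau$, wherever the poles lie outside $\overline{\mathbb D}$. The next result shows that this is sharp.

**Proposition 2.** *Assume* (12), *and let $\mu\in\mathscr M_\tau$. There are stable real rational functions $R_N$ of degree at most $k$ such that $\max_{\Omega_N}|R_N|\le1+o(1)$, and $R_N\to1/\Theta_\mu$ locally uniformly in $\mathbb D$.*

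*Proof.* 1) Consider first a single atom $\tau'\delta_1$, and integers $n$ with $n^2/2N\to\tau'>0$. Apply Lemma 5 to $N$ times arc length minus $\nu_{n,N}$. This measure has mass $n$. Its density is positive and symmetric, and it equals $N$ on the arc $I_N=\{|\theta|\le\theta_0\}$. Hence $w$ is real, $w(1)\ne0$, and $w$ vanishes at every node in $I_N$.

Put $y=N^{-B}w/(1-z)^n$ and $v=v_{n,N}$. For a sufficiently large constant $B$, Lemma 5 and (13) give

$$v-D-C\log N\le\log|y|\le v-\log N .$$

Thus $|y|\le1/N$ outside $I_N$, and also on the whole of $\Omega_N$.

By the Fejér–Riesz theorem there is a real polynomial $u$ of degree at most $n$, with no zero in $\overline{\mathbb D}$ and $u(0)>0$, such that $|u|^2=|1-z|^{2n}+N^{-2B}|w|^2$ on $\mathbb T$. Then $R=u/(1-z)^n$ is outer and

$$|R|^2=1+|y|^2\quad\text{on }\mathbb T .$$

So $\log|R|$ is non-negative, and it is $O(N^{-2})$ on $\Omega_N$ and outside $I_N$. On $I_N$ it lies between $v-D-C\log N$ and $v+1$. Since $|I_N|=O(n/N)$ and $\int v\to\tau'$, the measures with densities $\log|R|$ converge to $\tau'\delta_1$. The integral formula for outer functions gives $R\to1/\Theta_{\tau'\delta_1}$ locally uniformly.

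2) Suppose $\mu$ has finitely many atoms. For each of them use part 1) with $n_i=\lfloor k\sqrt{\tau_i/\tau}\rfloor$, and rotate the pole to an $N$-th root of unity nearest to $\zeta_i$. Choose conjugate roots for conjugate atoms. These rotations preserve $\Omega_N$, and $\pm1$ are among the roots. The product of the resulting functions is therefore real, and its degree is at most $\sum n_i\le k$.

Its poles lie on $\mathbb T\setminus\Omega_N$. Replacing $z$ by $t_Nz$, with $t_N\uparrow1$ fast enough, makes it stable and changes its values on $\Omega_N$ by $o(1)$. For infinitely many atoms, apply this to finite symmetric truncations of $\mu$ and take a diagonal sequence. $\square$

## 6. Critical sampling and preview

Define

$$\gamma(\mu)=\inf_{Q}\ \big\|T_1+T_2\,\Theta_\mu^{-1}Q\,T_3\big\|_{L^\infty(\mathbb T)},$$

where $Q$ ranges over the functions in $\mathbf H^\infty$ with real coefficients. For $\mu=\tau\delta_{-1}$ the Youla parameter is $e^{\tau s}Q(s)$, so that it has a preview of length $\tau$.

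**Theorem 3.** *Assume* (i) *and* (ii), *with rational $W,T_1,T_2,T_3$ and $m=p=1$. Under* (12),

$$\lim\gamma_k(\Omega_N)=\inf_{\mu\in\mathscr M_\tau}\gamma(\mu). \tag{16}$$

*Proof.* The scalar functions $K$ and $Q$ are related by a Möbius transformation with fixed rational coefficients. Their degrees therefore differ by at most a constant, which does not affect (12). Every stable real rational $Q$ gives a proper stabilizing controller, if necessary after adding an arbitrarily small constant to $Q$.

1) *Lower bound.* Along a subsequence, choose $K_N\in\mathscr K_k$ with $J_{\Omega_N}(K_N)\to\gamma:=\liminf\gamma_k(\Omega_N)$. By (4), the Youla parameters satisfy $|Q_N|\le r$ on $\Omega_N$ for a fixed $r$. By Proposition 1, we may assume that the measures with densities $\log^+|Q_N/r|$ converge to some $\mu\in\mathscr M_\tau$. The Poisson inequality and Montel's theorem give a further subsequence with $Q_N\to Q$ locally uniformly and $|\Theta_\mu Q|\le r$ in $\mathbb D$.

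Let $\gamma'>\gamma$. For large $N$, the set $E_N\subset\mathbb T$ on which $\|T(K_N)\|\ge\gamma'$ contains no node. Counting its components as for (9) gives $|E_N|\le Ck/N\to0$. On $\mathbb T$ we have

$$\log\|T(K_N)\|\le\log\gamma'+C\,\mathbf 1_{E_N}+\log^+|Q_N/r| .$$

Apply the Poisson inequality and pass to the limit. This yields $\|\Theta_\mu T_1+T_2(\Theta_\mu Q)T_3\|\le\gamma'$ in $\mathbb D$. Since $\Theta_\mu Q\in\mathbf H^\infty$, we conclude that $\gamma(\mu)\le\gamma'$, and hence $\gamma(\mu)\le\gamma$.

2) *Reduction to a scalar constraint.* Now fix $\mu\in\mathscr M_\tau$ and numbers $\gamma'>\gamma>\gamma(\mu)$. Note that $\gamma(\mu)\ge\gamma_{\rm nc}$. We claim that, for $z\in\mathbb T$, the set $\{Q\in\mathbb C:\|\Phi(z,Q)\|\le\gamma\}$ is a disk of positive radius, and that its center and radius are continuous in $z$. This is the scalar case of [15], and it can be seen as follows.

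Use locally continuous orthonormal bases whose first vectors are parallel to $T_2(z)$ and $T_3(z)^*$. Then $Q$ enters only the $(1,1)$ entry of $\Phi$. The matrix $\left[\begin{smallmatrix}\gamma I&\Phi\\ \Phi^*&\gamma I\end{smallmatrix}\right]$ is positive definite for some $Q$, because $\gamma>\gamma_{\rm nc}$. Take its Schur complement onto the two coordinates which involve $Q$. Positive semidefiniteness becomes $|\beta_1Q-\beta_2|^2\le\beta_3$, with continuous coefficients, $\beta_1\ne0$ and $\beta_3>0$. This proves the claim.

Enlarge these disks slightly, and apply trigonometric approximation and the Fejér–Riesz theorem. We obtain real polynomials $a,b$, with $a$ zero-free on $\overline{\mathbb D}$, an integer $d\ge1$, and $\varepsilon>0$, such that on $\mathbb T$

$$\|\Phi(z,Q)\|\le\gamma\ \Longrightarrow\ |Q/a-z^{-d}b|\le1-2\varepsilon, \tag{17}$$

$$|Q/a-z^{-d}b|\le1\ \Longrightarrow\ \|\Phi(z,Q)\|\le\gamma' . \tag{18}$$

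3) *Upper bound.* Choose a real $Q_*\in\mathbf H^\infty$ with $\|\Phi(z,Q_*/\Theta_\mu)\|\le\gamma$ almost everywhere. By (17), the function

$$B_*=\Theta_\mu b-z^dQ_*/a\in\mathbf H^\infty$$

has norm at most $1-2\varepsilon$. Its first $d$ Taylor coefficients are those of $\Theta_\mu b$. Fix a Fejér mean $B$ of $B_*$ which changes these coefficients by less than $\varepsilon/2$ in total. Then $\|B\|_\infty\le1-2\varepsilon$.

Take $R_N$ from Proposition 2, with $k$ reduced by a sufficiently large constant. Near the origin, $b/R_N\to\Theta_\mu b$. For large $N$, we can therefore adjust the first $d$ coefficients of $B$ to obtain real polynomials $B_N$ of bounded degree with

$$\|B_N\|_\infty\le1-\varepsilon,\qquad b-R_NB_N=O(z^d).$$

The function

$$Q_N=a\,z^{-d}\,(b-R_NB_N)$$

is stable and real rational, of degree at most $\deg R_N+C$. The corresponding controller thus has order at most $k$. For large $N$, we have $|Q_N/a-z^{-d}b|=|R_NB_N|\le1$ on $\Omega_N$. By (18), $\limsup\gamma_k(\Omega_N)\le\gamma'$. As $\mu$ and $\gamma'>\gamma(\mu)$ were arbitrary, (16) follows. $\square$

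**Example 1.** Let $G(s)=(1-s)/(1+s)$, and minimize the sensitivity $(1-GK)^{-1}=1+zQ$. It equals $1$ at $z=0$, so $\gamma_k=1$ for every $k$, whereas $\gamma_{\rm nc}=0$. Here

$$\gamma(\mu)=\inf_Q\|\Theta_\mu+zQ\|_\infty=\Theta_\mu(0)=e^{-\mu(\mathbb T)}.$$

Under (12), Theorem 3 gives

$$\gamma_k(\Omega_N)=\exp\Big(-\frac{k^2}{2N}\Big)+o(1).$$

No controller improves on the open loop, yet (2) reports an improvement. For large $k$, reducing this error to one percent takes about $50k^2$ equispaced nodes.

## 7. Conclusion

Under hypotheses (i)–(iii), and for tolerances below the cost of causality, $H_\infty$-synthesis of order $k$ requires $\Theta(k^2)$ frequency samples. With a sufficiently large multiple of $k^2$ evenly spread nodes, one change of variable turns sampled performance into true performance. With $o(k^2)$ nodes, no placement prevents stabilizing controllers from imitating non-causal ones. For rational single-loop plants on equispaced grids, formula (16) describes the whole transition. The exact transition for multivariable or irrational plants remains open.
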